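# Orthogonal Sets and Worst Case Errors in Linear Approximation of Perceptrons: The Role of the Input Density

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lower bounds on the Kolmogorov widths of sets of perceptrons are often derived from orthogonal sets that have slowly decreasing norms and lie in a ball in variation with respect to half-spaces. It is asked whether large widths force such sets to exist when errors are measured with respect to an input density on $[0,1]^d$, $d\ge2$. The widths have the order $n^{-1/(2d)}$ for every density. Consider the supremum of those $\lambda$ for which the ball contains an orthogonal sequence with norms of the order $n^{-1/\lambda}$. It is shown to be at least $\min\{2s+2,2d\}$ for every density with $s$ integrable derivatives, with equality for a Baire generic one. In particular, it equals $2$ for a generic integrable density, whatever $d$ is. For a generic $s$ times continuously differentiable density and $d\ge8$, it lies between $\min\{d+2s,2d\}$ and $d+2s+2$.

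**Index Terms**—Curse of dimensionality, input distributions, Kolmogorov widths, orthogonal sets, perceptrons, variation with respect to half-spaces.

## SUMMARY OF NOTATION

| Symbol | Meaning |
|---|---|
| $Q$ | The cube $[0,1]^d$, $d\ge2$. |
| $\vartheta$, $H_d$ | Heaviside function; set of Heaviside perceptrons on $Q$. |
| $\lVert\cdot\rVert_H$, $B$ | Variation with respect to half-spaces; its unit ball. |
| $\lVert\cdot\rVert_p$, $\lVert\cdot\rVert_\rho$ | Lebesgue $L_p$ norm; norm of $L_2(\rho)$. |
| $\lvert\cdot\rvert$, $\lVert\cdot\rVert_F$ | Euclidean norm; Frobenius norm. |
| $p'$ | Conjugate exponent, $1/p'=1-1/p$. |
| $d_n$ | Kolmogorov $n$-width. |
| $\mathcal D^{s,p}$ | Set of probability densities in $W^{s,p}(Q)$. |
| $m_\rho(V)$ | Largest size of a subset of $VB$ orthonormal in $L_2(\rho)$. |
| $\lambda(\rho)$ | Orthogonality exponent of $\rho$. |

## I. INTRODUCTION

Networks with $n$ Heaviside perceptrons approximate every function in the unit ball $B$ in variation with respect to half-spaces within $n^{-1/2}$. This bound of Maurey, Jones, and Barron holds in $L_2$ of any input distribution [1], [2]. To conclude that networks outperform linear methods, one also needs a lower bound on the Kolmogorov widths of $B$.

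Barron [1] obtained such a bound from orthogonal sinusoids. Kůrková and Sanguineti [2] isolated the property behind his argument: the ball contains, up to scaling, an orthogonal set that is *not quickly vanishing with respect to $d$*, which means that its $n$th element has a norm at least of the order $n^{-1/d}$. Makovoz [3] used almost orthogonal plane waves for $d=2$. Siegel and Xu [4] constructed such waves for all $d$ and a specially chosen weight, and found the exact order $n^{-1/(2d)}$ of the widths for the Lebesgue measure. Orthogonal families of networks for sign-symmetric distributions have been used to prove hardness of learning [5].

Wu and Long [6] replaced orthogonal sets with a spectral argument going back to Ismagilov [7], remarking that the former apply only in special cases. It does not seem to have been asked whether, for a general input density, the orthogonal sets are merely hard to find or do not exist.

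We answer this question in terms of the *orthogonality exponent* $\lambda(\rho)$ of a density $\rho$. This is the supremum of those $\lambda$ for which $B$ contains a sequence, orthogonal in $L_2(\rho)$, with norms at least $cn^{-1/\lambda}$. The widths have the order $n^{-1/(2d)}$ for every density (Proposition 3), so orthogonal sets account for their rate only when $\lambda(\rho)=2d$. The table lists the main cases of our estimates (Theorems 1 and 2). Here $s\ge0$ is an integer, and "generic" is meant in the sense of Baire.

| Class of densities | Every density | A generic density |
|---|---|---|
| $L_1$ | $\lambda(\rho)\ge2$ | $\lambda(\rho)=2$ |
| $W^{s,1}$ | $\lambda(\rho)\ge\min\{2s+2,2d\}$ | equality |
| $W^{s,2}$ | $\lambda(\rho)\ge\min\{d+2s,2d\}$ | $\lambda(\rho)\le d+2s+1$ |
| $C^s$, $d\ge8$ | $\lambda(\rho)\ge\min\{d+2s,2d\}$ | $\lambda(\rho)\le d+2s+2$ |

Thus, for a generic integrable density, linear approximation suffers from the curse of dimensionality, yet no orthogonal sequence in $B$ shows it. The exponent $d$ from [2] can be doubled for the uniform density. It remains valid for all square-integrable densities, and in that class it cannot be raised by more than one.

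The lower estimates use localized plane waves with vanishing moments, as in [3], [4], [8]. The upper estimates perturb a smooth density at random. They rely on an adaptation of a lemma of Rudelson and Vershynin [9]. For continuous densities we also pass to a small subfamily before taking a union bound, a device familiar from random Cayley graphs (see, e.g., [10]).

Section II gives definitions and quotes the results we need. Section III constructs orthogonal sets, and Section IV constructs densities that exclude them. Section V combines these estimates, and Section VI discusses what remains open.

## II. PRELIMINARIES

### A. Variation and Input Densities

Let $H_d$ be the set of functions $\vartheta(v\cdot x+b)$ on $Q$, and let $B$ be the closure of $\operatorname{conv}(H_d\cup-H_d)$ in $L_2(Q)$. *Variation with respect to half-spaces* $\|\cdot\|_H$ is the Minkowski functional of $B$. The set $B$ is compact in $L_2(Q)$, and $\|f\|_2\le\|f\|_\infty\le\|f\|_H$.

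For an integrable $\rho\ge0$, put $\langle f,g\rangle_\rho=\int_Qfg\rho$. By dominated convergence, the natural map from $B$ to $L_2(\rho)$ is continuous. Its image is compact, and so it is exactly the unit ball in $H_d$-variation defined in $L_2(\rho)$. Hence $B$ serves for all densities. Perceptrons with any continuous nondecreasing sigmoidal generate the same ball [2, Proposition 10], so our results hold for them too.

For an integer $s\ge0$ and $1\le p\le\infty$, let $\mathcal D^{s,p}$ be the set of probability densities in the Sobolev space $W^{s,p}(Q)$. **For $p=\infty$ we always take $C^s(Q)$ in place of $W^{s,\infty}(Q)$.** This set is a complete metric space. A property is *generic* if it holds on a countable intersection of dense open subsets.

A function on $Q$ is *smooth* if it is the restriction of a $C^\infty$ function. Smooth strictly positive densities are dense in $\mathcal D^{s,p}$: dilate about the center of $Q$, mollify, add a small constant, and normalize.

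The letters $c,C$ denote positive constants that may change from line to line. They may depend on $d$, on the fixed exponents, and on the given density.

### B. The Orthogonality Exponent

We call $\lambda>0$ *admissible* for $\rho$ if $L_2(\rho)$ contains an orthonormal sequence $(e_n)$ with $\|e_n\|_H\le Cn^{1/\lambda}$. The supremum of the admissible numbers is $\lambda(\rho)$. An integer $\lambda$ is admissible exactly when some multiple of $B$ contains an orthogonal set not quickly vanishing with respect to $\lambda$ in the sense of [2].

Let $m_\rho(V)$ be the largest size of a subset of $VB$ that is orthonormal in $L_2(\rho)$. If $\lambda$ is admissible, then $m_\rho(V)\ge cV^\lambda$ for all large $V$.

The width $d_n(Y)$ is the infimum, over all $n$-dimensional subspaces, of the worst case error in approximating the elements of $Y$. By [2, Propositions 6 and 8], in $L_2(\rho)$,

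$$d_n(H_d)=d_n(B)\ge V^{-1}\sqrt{1-n/m_\rho(V)}\qquad\text{for }n<m_\rho(V).\tag{1}$$

Almost orthogonal sets as in [3], [4] give nothing more. Indeed, let unit vectors $f_i\in VB$ satisfy $\sum_{j\ne i}|\langle f_i,f_j\rangle_\rho|\le1/2$, and let $\Gamma$ be their Gram matrix. By the binomial series, the absolute row sums of $\Gamma^{-1/2}$ are at most $\sqrt2$. So $\Gamma^{-1/2}$ turns these vectors into an orthonormal subset of $\sqrt2VB$.

*Proposition 1:* Let $\lambda_0>0$. Suppose that, for every smooth strictly positive density $\rho_0$ and every $\lambda>\lambda_0$, there are smooth positive functions $\rho_V$ such that $\rho_V\to\rho_0$ in $W^{s,p}$ as $V\to\infty$ and $m_{\rho_V}(V)<V^\lambda$ for large $V$. Then a generic $\rho\in\mathcal D^{s,p}$ satisfies

$$\lambda(\rho)\le\liminf_{V\to\infty}\frac{\ln m_\rho(V)}{\ln V}\le\lambda_0 .$$

*Proof:* The set $\{\rho:m_\rho(V)\ge m\}$ is closed. To see this, let $\rho_l\to\rho$ in $L_1$, and take $m$ functions in $VB$ orthonormal for each $\rho_l$. Along a subsequence they converge almost everywhere to elements of $VB$. Since they are bounded by $V$, the limits are orthonormal for $\rho$.

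Hence $\bigcup_{V\ge j}\{\rho:m_\rho(V)<V^\lambda\}$ is open. It is also dense for $\lambda>\lambda_0$. Apply the hypothesis with an exponent between $\lambda_0$ and $\lambda$, and note that the density $\tilde\rho=\rho_{2V}/\int\rho_{2V}$ satisfies $m_{\tilde\rho}(V)\le m_{\rho_{2V}}(2V)$ for large $V$. Now intersect over all integers $j$ and all rational $\lambda>\lambda_0$. ∎

### C. Results Used

*Integral representation* [11]. For odd $k$, every $h\in C_c^\infty(\mathbb R^k)$ satisfies

$$h(y)=a_k\int_{S^{k-1}}\int_{\mathbb R}\Big(\int_{e\cdot z+b=0}\partial_e^kh\Big)\vartheta(e\cdot y+b)\,db\,de,\tag{2}$$

where $a_k$ depends only on $k$.

*Packing lemma* [12, Lemma 5.14]. For a probability measure on $\mathbb R^d$, a family of half-spaces whose pairwise symmetric differences have measure at least $\varepsilon$ has at most $C_d\,\varepsilon^{-d}$ members. The lemma is stated there for finite sets of points and extends to measures by sampling.

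*Gaussian estimates.* Let $\xi$ be a standard Gaussian vector in $\mathbb R^k$. Let $Y\subset\mathbb R^k$ be a bounded set that contains $0$ and has covering numbers $\mathcal N(u)$. Dudley's bound [13, Theorem 5.22] gives, for every $\delta>0$,

$$\mathbb E\sup_{v\in Y}|\xi\cdot v|\le C\Big(\delta\sqrt k+\int_\delta^\infty\sqrt{\ln\mathcal N(u)}\,du\Big).\tag{3}$$

For a nonzero vector $a$ with nonnegative entries and $x>0$, we have [14, Lemma 1]

$$\mathbb P\Big(\sum a_l\xi_l^2\le\sum a_l-2|a|\sqrt x\Big)\le e^{-x}.\tag{4}$$

## III. CONSTRUCTION OF ORTHOGONAL SETS

### A. Orthogonalization With Bounded Coefficients

*Proposition 2:* Let $0\le a<1/2$. For $n\ge1$, let $\mu_n$ be a probability measure on a set $G_n$ of vectors of norm at least $1$ in a Hilbert space. Suppose that

$$\int|\langle u,u'\rangle|\,d\mu_n(u)\le\frac{1-2a}{8n}\Big(\frac nj\Big)^a\qquad\text{for all }j<n,\ u'\in G_j .$$

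Then there are $u_j\in G_j$ and an orthonormal sequence $e_n=\sum_{j\le n}c_{nj}u_j$ with $\sum_j|c_{nj}|(n/j)^a\le2$.

*Proof:* Suppose that $e_1,\dots,e_{n-1}$ have been chosen. For $i<n$, the mean of $|\langle u,e_i\rangle|$ under $\mu_n$ is at most $(1-2a)(n/i)^a/(4n)$. Since $\sum_{i<n}(n/i)^{2a}\le n/(1-2a)$, some $u_n\in G_n$ satisfies

$$\sum_{i<n}|\langle u_n,e_i\rangle|(n/i)^a\le1/4 .$$

The vector $u_n-\sum_{i<n}\langle u_n,e_i\rangle e_i$ has norm at least $3/4$. The sum of the moduli of its coefficients, weighted by $(n/j)^a$, is at most $1+2/4$. Normalizing it gives $e_n$. ∎

### B. Localized Plane Waves

Let $\Psi$ be the $d$th derivative of a nonzero real function in $C_c^\infty(-1,1)$. Then $|\hat\Psi(z)|^2\le C|z|^{d-1}$ for all $z$. For $R\ge1$, $\theta\in S^{d-1}$, and $t\in\mathbb R$, put

$$T_Rh(\theta,t)=\sqrt R\int h(x)\,\Psi(R(\theta\cdot x-t))\,dx .$$

*Lemma 1:* For $1\le p\le2$,

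$$\Big\|\,\|T_Rh(\theta,\cdot)\|_{L_p(dt)}\Big\|_{L_{p'}(d\theta)}\le CR^{-1/2-(d-1)/p'}\|h\|_p .$$

*Proof:* The case $p=1$ follows from Fubini's theorem. For $p=2$, Plancherel's theorem in $t$ and polar coordinates give

$$\iint|T_Rh|^2\,dt\,d\theta=\frac1R\iint|\hat h(z\theta)|^2|\hat\Psi(z/R)|^2\,dz\,d\theta\le CR^{-d}\|h\|_2^2 .$$

The remaining cases follow from the Riesz–Thorin theorem for mixed norms [15]. ∎

In the rest of this section, a random pair $(\theta,t)$ is uniformly distributed on $S^{d-1}\times[-2d,2d]$. We first extend the width estimate of [4] to all densities, by the averaging argument of [6], [7].

*Proposition 3:* For every probability density $\rho$ on $Q$, in $L_2(\rho)$,

$$cn^{-1/(2d)}\le d_n(H_d)\le Cn^{-1/(2d)} .$$

Consequently, $\lambda(\rho)\le2d$.

*Proof:* By the packing lemma, $H_d$ has a $Cn^{-1/(2d)}$-net of at most $n$ elements. Its span gives the upper bound, and (1) then gives $\lambda(\rho)\le2d$.

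Choose a set $S$ of positive measure on which $\rho\ge c$. It suffices to prove the lower bound in $L_2(S)$. The plane wave $g=\sqrt R\,\Psi(R(\theta\cdot x-t))$ satisfies $\|g\|_H\le\sqrt R\,\|\Psi'\|_1$, and $\mathbb E\|g\|_{L_2(S)}^2$ is a positive constant independent of $R$. Apply Lemma 1 with $p=2$ to an orthonormal basis of an $n$-dimensional subspace. It shows that the projection of $g$ onto this subspace has mean squared norm at most $CnR^{-d}$. If $R$ is a large multiple of $n^{1/d}$, some $g$ is therefore at distance at least $c$ from the subspace. Thus $d_n(B)\ge cR^{-1/2}$. ∎

Now fix $s$ and a function $\chi\in C_c^\infty$ supported in the interior of $Q$. Put $\psi=\Psi^{(s)}$ and

$$u_{R,\theta,t}(x)=\sqrt R\,\chi(x)\,\psi(R(\theta\cdot x-t)).$$

*Lemma 2:* $\|u_{R,\theta,t}\|_H\le C\sqrt R$.

*Proof:* Let $y_1=R(\theta\cdot x-t)$, and let $y'$ be the component of $x$ orthogonal to $\theta$. In these coordinates $R^{-1/2}u_{R,\theta,t}$ becomes

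$$h(y)=\psi(y_1)\,\chi\big((t+y_1/R)\theta+y'\big).$$

The supports of these functions lie in a fixed ball, and their derivatives of each order are uniformly bounded. For odd $d$, (2) represents $h$ as an integral of Heaviside perceptrons against a signed measure of total variation at most $C$. For even $d$, multiply $h$ by a test function of an extra variable that equals $1$ at $0$, apply (2), and set that variable to $0$. Affine substitutions take Heaviside perceptrons to Heaviside perceptrons, so the claim follows. ∎

### C. Lower Bounds on the Orthogonality Exponent

Define

$$D=D(s,p)=\begin{cases}2s+2+(2d-4)/p',&1\le p\le2,\\ 2s+d,&2\le p\le\infty.\end{cases}$$

*Theorem 1:* Every $\rho\in\mathcal D^{s,p}$ satisfies $\lambda(\rho)\ge\min\{D,2d\}$. If $D\ne2d$, then $\min\{D,2d\}$ is itself admissible.

*Proof:* We may assume that $p\le2$. The number $2$ is admissible for every density. Indeed, compose the Haar functions with the distribution function of $x_1$. The resulting sequence is orthonormal, and its $n$th element is a step function of $x_1$ with at most three jumps, each at most $C\sqrt n$.

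So let $D>2$. Put $\lambda=\min\{D,2d\}$ if $D\ne2d$, and take any $\lambda\in(2,2d)$ otherwise. Choose $\chi$ so that $w=\chi^2\rho\ne0$, and let $w^*=\sum_{|\alpha|\le s}|\partial^\alpha w|\in L_p$.

Call $(\theta,t)$ *good at scale $R$* if

$$\|u_{R,\theta,t}\|_\rho\ge c_1\qquad\text{and}\qquad\int_{|\theta\cdot x-t|\le1/R}(w^*)^p\le C_1/R .$$

As $R\to\infty$, the function $(\theta,t)\mapsto\|u_{R,\theta,t}\|_\rho^2$ converges in $L_1$ to $\|\psi\|_2^2\int_{\theta\cdot x=t}w$, which is nonnegative and nonzero. The integral in the second condition has mean at most $C/R$. So we can fix $c_1$ and $C_1$ such that, for all large $R$, a random pair is good with probability at least $c$.

Let $1\le R'\le R$, and let $(\theta',t')$ be good at scale $R'$. We estimate the mean modulus of

$$I(\theta,t)=\langle u_{R,\theta,t},u_{R',\theta',t'}\rangle_\rho=\sqrt R\int h(x)\,\psi(R(\theta\cdot x-t))\,dx,$$

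where $h=\sqrt{R'}\,w\,\psi(R'(\theta'\cdot x-t'))$. Let $a_1=\theta'/R'$, and let $a_2,\dots,a_d$ be an orthonormal basis of the orthogonal complement of $\theta'$. Leibniz's rule and goodness give

$$\|\partial_{a_l}^sh\|_p\le C(R')^{1/2-1/p},\qquad l=1,\dots,d.$$

Put $\Delta(\theta)=\max_l|a_l\cdot\theta|$. This is comparable to $\sin\angle(\theta,\theta')+1/R'$. Integrating by parts $s$ times along the maximizing $a_l$, we get

$$|I(\theta,t)|\le(R\Delta(\theta))^{-s}\sum_l|T_R(\partial_{a_l}^sh)(\theta,t)| .$$

On the support of $h$, the function $\theta\cdot x$ varies by at most $C\Delta(\theta)$. As $1/R\le C\Delta(\theta)$, it follows that $I(\theta,\cdot)$ vanishes outside an interval of length $C\Delta(\theta)$. Hölder's inequality in $t$ and in $\theta$, followed by Lemma 1, yields

$$\mathbb E|I|\le CR^{-s-1/2-(d-1)/p'}(R')^{1/2-1/p}J^{1/p}=CR^{-D/2}(R/R')^{1/p-1/2}J^{1/p},$$

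where $\gamma=sp-p+1$ and

$$J=\int_{S^{d-1}}\Delta^{-\gamma}\,d\theta\le C\int_0^1(z+1/R')^{-\gamma}z^{d-2}\,dz .$$

We have $\gamma-d+1=p(D/2-d)$. Hence $J^{1/p}$ is at most $C$ if $D<2d$, at most $C\ln(2R')$ if $D=2d$, and at most $C(R')^{D/2-d}$ if $D>2d$. In all three cases,

$$\mathbb E|I|\le CR^{-\lambda/2}(R/R')^{1/2}.\tag{5}$$

Let $R_n=Kn^{2/\lambda}$. Let $G_n$ consist of the functions $u_{R_n,\theta,t}/c_1$ with $(\theta,t)$ good, and let $\mu_n$ be their distribution conditioned on goodness. For a large $K$, (5) gives the hypothesis of Proposition 2 with $a=1/\lambda<1/2$. By Lemma 2, the resulting orthonormal sequence satisfies $\|e_n\|_H\le C\sqrt{R_n}\le Cn^{1/\lambda}$. ∎

## IV. DENSITIES THAT EXCLUDE LARGE ORTHOGONAL SETS

Throughout this section we fix a smooth strictly positive density $\rho_0$ and a small $\varepsilon>0$, and we let $V\to\infty$. Put

$$R=\lceil V^{2+\varepsilon}\rceil,\qquad N=R^d,\qquad L=\ln N .$$

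### A. A Uniform Estimate of Local Averages

Divide $Q$ into cubes $Q_1,\dots,Q_N$ of side $1/R$. Fix a $C^\infty$ probability density with compact support in the interior of $Q$, and let $\phi_\nu$ be its rescaled copy on $Q_\nu$. Thus $\int\phi_\nu=1$ and $\phi_\nu\le CN$. Write

$$\bar f(\nu)=\int f\phi_\nu,\qquad Af=\sum_\nu\bar f(\nu)1_{Q_\nu}.$$

A hyperplane meets at most $CR^{d-1}$ of the cubes, so $\|g-Ag\|_2\le CR^{-1/2}$ for $g\in H_d$. By convexity,

$$\|f-Af\|_2\le CVR^{-1/2}=o(1)\qquad\text{for all }f\in VB.\tag{6}$$

Fix an $N^{-2}$-net $H'\subset H_d$ in $L_2(Q)$ with at most $N^C$ elements. Each $f\in VB$ is within $VN^{-2}$ of some $f^\circ\in V\operatorname{conv}(H'\cup-H')$. Following Maurey's method, we call the average of $M$ independent random elements of $\pm VH'$ with expectation $f^\circ$ an *$M$-mean* of $f$. All $M$-means take values in one set of at most $e^{CML}$ functions. The same definition, without the factor $V$, applies to $f\in B$.

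The next lemma and its proof are adapted from [9].

*Lemma 3:* Let $k\le N$. Let each of $q_1,\dots,q_k$ be a seminorm of the form $(\int f^2\phi_\nu)^{1/2}$ or $|\bar f(\nu)|$. If $\mathcal F\subset B$ and $\sum_lq_l(f)^2\le K^2$ on $\mathcal F$, then, for a standard Gaussian vector $\xi$,

$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_l\xi_lq_l(f)^2\Big|\le CL^2K .$$

*Proof:* We may assume that $0\in\mathcal F$. Put $\|f\|_*=\max_lq_l(f)$. Then $\|f\|_*\le\|f\|_\infty$ and $\|f\|_*\le C\sqrt N\|f\|_2$.

Let $f'$ be an $M$-mean of $f\in B$. Each $q_l$ is Hilbertian, so $\mathbb E\,q_l(f'-f^\circ)\le M^{-1/2}$. By the bounded differences inequality, $q_l(f'-f^\circ)$ exceeds its mean by $u$ with probability at most $e^{-Mu^2/2}$. Hence some realization satisfies $\|f'-f^\circ\|_*\le C\sqrt{L/M}$. It follows that, for $1/N\le\delta\le1$, the set $B$ is covered by $\exp(CL^2/\delta^2)$ balls of radius $C\delta$ in $\|\cdot\|_*$.

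On $\mathcal F$, the map $f\mapsto(q_l(f)^2)_l$ is $2K$-Lipschitz from $\|\cdot\|_*$ to the Euclidean norm, and its values have norm at most $K$. So (3) bounds the expectation by $CK\big(\sqrt k/N+\int_{1/N}^1L\,d\delta/\delta\big)\le CL^2K$. ∎

### B. Perturbations Concentrated on Few Cubes

We add a small mass on $R$ random cubes. Every function in $VB$ of unit norm has substantial averages over these cubes, and Bessel's inequality limits the number of orthonormal functions with this property.

*Proposition 4:* For $1\le p\le2$, the hypothesis of Proposition 1 holds with $\lambda_0=D+2/p'$.

*Proof:* Choose $\nu_1,\dots,\nu_R$ independently and uniformly from $\{1,\dots,N\}$. Let

$$\mathcal F=\{f\in VB:\|f\|_2^2\le1/\min\rho_0\}.$$

For either type $q_\nu$ of seminorm in Lemma 3, put

$$Z=\sup_{f\in\mathcal F}\Big|\frac1R\sum_lq_{\nu_l}(f)^2-\frac1N\sum_\nu q_\nu(f)^2\Big| .$$

The second average is at most $C\|f\|_2^2\le C$. Gaussian symmetrization and Lemma 3, applied to $\mathcal F/V$ conditionally on the $\nu_l$, give

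$$\mathbb EZ\le CVL^2R^{-1/2}(\mathbb EZ+C)^{1/2}.$$

Since $VL^2R^{-1/2}\to0$, we have $\mathbb EZ\to0$. The multiplicities $n_\nu$ of the chosen indices satisfy $\mathbb E\sum n_\nu^2\le2R$. So we can fix a choice with $\sum n_\nu^2\le4R$ and with $Z=o(1)$ for both types of seminorm. Define

$$\rho_V=\rho_0+\frac\eta R\sum_l\phi_{\nu_l},\qquad\eta=R^{-s-(d-1)/p'-\varepsilon}.$$

The $\phi_\nu$ have disjoint supports, so

$$\|\rho_V-\rho_0\|_{W^{s,p}}\le C\eta R^{s-1}N^{1/p'}\Big(\sum n_\nu^p\Big)^{1/p}\le CR^{-\varepsilon}.$$

Let $f_1,\dots,f_m\in VB$ be orthonormal in $L_2(\rho_V)$. They belong to $\mathcal F$, because $\rho_V\ge\rho_0$. The first type of seminorm gives $1\le C\|f_i\|_2^2+o(1)$, and so $\|f_i\|_2\ge c$. By (6), $N^{-1}\sum_\nu\bar f_i(\nu)^2=\|Af_i\|_2^2\ge c$. The second type of seminorm now gives

$$\frac1R\sum_l\bar f_i(\nu_l)^2\ge c,\qquad i=1,\dots,m.\tag{7}$$

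On the other hand, $\bar f(\nu_l)^2\le\int f^2\phi_{\nu_l}\le(R/\eta)\|f\|_{\rho_V}^2$ for every $f$. By Bessel's inequality, $\sum_i\bar f_i(\nu_l)^2\le R/\eta$ for each $l$. Summing (7) over $i$, we obtain

$$m\le CR/\eta=CR^{1+s+(d-1)/p'+\varepsilon}=CR^{\lambda_0/2+\varepsilon}.$$

Given $\lambda>\lambda_0$, this is less than $V^\lambda$ when $\varepsilon$ is small and $V$ is large. ∎

### C. Uniformly Small Perturbations

The preceding perturbation is too tall to be useful for continuous densities. We now perturb $\rho_0$ on all the cubes. We show that this changes the Gram matrix of any large system by more than functions of small variation can compensate for.

Fix $\lambda>\max\{d+2s+2,10\}$, and let $m=\lceil V^\lambda\rceil$. For a standard Gaussian vector $\xi\in\mathbb R^N$, put

$$\zeta=N^{-1/2}\sum_\nu\xi_\nu\phi_\nu,\qquad v(f,g)=N^{-1/2}\Big(\int fg\phi_\nu\Big)_{\nu},\qquad\beta(f,g)=\int fg\zeta=\xi\cdot v(f,g).$$

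By the Cauchy–Schwarz inequality on each cube,

$$|v(f,g)|\le C\|fg\|_2\le C\|f\|_H\|g\|_2 .\tag{8}$$

*Lemma 4:* With probability $1-o(1)$, we have $\max_\nu|\xi_\nu|\le L$ and, for all $f,g$ of finite variation,

$$|\beta(f,f)|\le L^4\|f\|_H\|f\|_2,\qquad|\beta(f,g)|\le2L^4\|f\|_H\|g\|_H .\tag{9}$$

*Proof:* The bound on $\xi$ follows from the Gaussian tail estimate. For the first inequality in (9), it suffices to consider $\|f\|_H=1$.

By Lemma 3 with $k=N$, the supremum of $|\beta(f,f)|$ over $\{f\in B:\|f\|_2\le\tau\}$ has mean at most $CL^2\tau$. So it exceeds $L^4\tau/2$ with probability at most $C/L^2$. A union bound over the at most $CL$ powers of two $\tau\in[N^{-1/2},1]$ settles the case $\|f\|_2\ge N^{-1/2}$. In the other case, $|\beta(f,f)|\le\|\zeta\|_\infty\|f\|_2^2\le CL\|f\|_2$.

The second inequality follows by polarization. ∎

Call $f_1,\dots,f_m\in VB$ a *stable system* if, for all $y\in\mathbb R^m$,

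$$\frac{|y|^2}{2\max\rho_0}\le\Big\|\sum y_if_i\Big\|_2^2\le\frac{2|y|^2}{\min\rho_0}.$$

Such a system satisfies Bessel's inequality $\sum_i(\int hf_i)^2\le C\|h\|_2^2$.

*Lemma 5:* With probability $1-o(1)$, every stable system satisfies $\sum_{i,j}\beta(f_i,f_j)^2\ge cm^2$.

*Proof:* Put $k=\lceil V\sqrt m\rceil$, $r=\lceil m/L\rceil$, and $M=\lceil V^4L^9\rceil$. For a matrix $U$, let $\operatorname{dist}_r(U)$ be its Frobenius distance from the matrices of rank at most $r$.

i) *A union bound.* For a fixed matrix $U$ with $N$ columns,

$$\mathbb P\big(|U\xi|^2<\tfrac12\operatorname{dist}_r(U)^2\big)\le e^{-r/16}.$$

This is trivial if $\operatorname{dist}_r(U)=0$. Otherwise, let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $U$, and put $a_l=\min\{\sigma_l^2,\sigma_r^2\}$. Then $\sum a_l\ge\operatorname{dist}_r(U)^2$ and $|a|^2\le(\sum a_l)^2/r$, so (4) with $x=r/16$ gives the claim.

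Let $\mathcal U$ be the set of $k^2\times N$ matrices with rows $v(g_l,h_{l'})/k$, $1\le l,l'\le k$, where the $g_l$ and $h_{l'}$ are possible values of $M$-means of elements of $VB$. Since $\lambda>10$,

$$\ln\operatorname{card}\mathcal U\le CkML\le CV^5\sqrt m\,L^{10}=o(r).$$

Hence, with probability $1-o(1)$, the conclusions of Lemma 4 hold and

$$|U'\xi|^2\ge\tfrac12\operatorname{dist}_r(U')^2\qquad\text{for all }U'\in\mathcal U.\tag{10}$$

Fix such a $\xi$ and any stable system. The expectations below refer only to the auxiliary random choices.

ii) *Second moments.* Let $\Gamma_\nu$ be the matrix $(\int f_if_j\phi_\nu)_{i,j}$, and let $\kappa_\nu=\max\{1,m^{-1}\operatorname{tr}\Gamma_\nu\}$. Then $\sum\kappa_\nu\le CN$. Let $\tilde v_{ij}$ be $v(f_i,f_j)$ with its $\nu$th coordinate divided by $\sqrt{\kappa_\nu}$.

The matrix $\Gamma_\nu-(\bar f_i(\nu)\bar f_j(\nu))_{i,j}$ is positive semidefinite. Therefore $\sum_i\bar f_i(\nu)^2\le\|\Gamma_\nu\|_F\le m\kappa_\nu$, and (6) gives $\sum_\nu\|\Gamma_\nu\|_F\ge cNm$. Using the Cauchy–Schwarz inequality for the lower bound, we get

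$$c\le\frac1{m^2}\sum_{i,j}|\tilde v_{ij}|^2=\frac1{Nm^2}\sum_\nu\frac{\|\Gamma_\nu\|_F^2}{\kappa_\nu}\le C.\tag{11}$$

For $z\in\mathbb R^N$, apply Bessel's inequality to $h=f_iN^{-1/2}\sum_\nu z_\nu\kappa_\nu^{-1/2}\phi_\nu$. This gives $\sum_j(\tilde v_{ij}\cdot z)^2\le C\sum_\nu z_\nu^2\kappa_\nu^{-1}\int f_i^2\phi_\nu$. Together with (8), it implies

$$\sum_{i,j}(\tilde v_{ij}\cdot z)^2\le Cm|z|^2,\qquad\sum_j(\tilde v_{ij}\cdot z)^2\le CV^2|z|^2,\qquad|\tilde v_{ij}|^2\le CV^2.\tag{12}$$

iii) *A random subfamily.* Choose $i_1,\dots,i_k,j_1,\dots,j_k$ independently and uniformly from $\{1,\dots,m\}$. Let $U$ have the rows $v(f_{i_l},f_{j_{l'}})/k$, and let $\tilde U$ have the rows $\tilde v_{i_lj_{l'}}/k$. Two row labels $(l,l')$ agree in none, one, or both of their positions. Using (11) and the three bounds in (12) for these three cases, we find

$$\mathbb E\|\tilde U\tilde U^T\|_F^2\le C\Big(\frac1m+\frac{V^2}{km}+\frac{V^2}{k^2}\Big)\le\frac Cm .$$

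The matrix $\tilde U$ is $U$ multiplied by a contraction, so

$$\operatorname{dist}_r(U)^2\ge\operatorname{dist}_r(\tilde U)^2\ge\|\tilde U\|_F^2-\sqrt r\,\|\tilde U\tilde U^T\|_F .$$

By (11) and $r=o(m)$, we conclude that $\mathbb E\operatorname{dist}_r(U)^2\ge c$.

iv) *Rounding.* Replace the $2k$ selected functions by independent $M$-means. This turns $U$ into a matrix $U'\in\mathcal U$.

By (8), passing from $f,g$ to $f^\circ,g^\circ$ changes $v(f,g)$ by at most $CV^2N^{-2}$. It changes $\beta(f,g)$ by at most $L\sqrt N$ times this amount. Both changes are $o(1)$.

Next, replace first $f^\circ$ and then $g^\circ$ by its $M$-mean. Each replacement adds an average of $M$ conditionally independent centered terms. By (8) and (9), these terms are bounded by $CV^2L^4$, both for $v$ and for $\beta$. So the mean squared changes are at most $CV^4L^8/M=o(1)$.

Thus $\mathbb E\|U-U'\|_F^2=o(1)$ and $\mathbb E|(U-U')\xi|^2=o(1)$. By (10),

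$$\frac1{m^2}\sum_{i,j}\beta(f_i,f_j)^2=\mathbb E|U\xi|^2\ge\tfrac14\mathbb E\operatorname{dist}_r(U')^2-o(1)\ge\tfrac18\mathbb E\operatorname{dist}_r(U)^2-o(1)\ge c.\qquad∎$$

*Lemma 6:* For $f\in VB$ and $0<\delta<1/2$, there is a real function $u$, supported in a compact set that depends only on $\rho_0$, such that

$$\|u-f\sqrt{\rho_0}\,1_Q\|_{L_2(\mathbb R^d)}\le CV\sqrt\delta,\qquad\|\hat u\|_1\le CV\ln^{d+1}(1/\delta).$$

*Proof:* By convexity and approximation, it suffices to treat $V=1$ and $f\in H_d$. Extend $\sqrt{\rho_0}$ to $\chi_0\in C_c^\infty(\mathbb R^d)$. The function $f1_Q$ is a product of $d+1$ plane waves $1_I(\theta\cdot x)$, with unit vectors $\theta$ and intervals $I\subset[-d,d]$. Replace each $1_I$ by $1_I*\delta^{-1}1_{[0,\delta]}$, and let $u$ be $\chi_0$ times the resulting product.

Within the support of $\chi_0$, the product changes on a set of measure at most $C\delta$. This gives the first bound. The Fourier transform of each new profile is at most $C\min\{1,|z|^{-1},\delta^{-1}z^{-2}\}$ in modulus, so its $L_1$ norm is at most $C\ln(1/\delta)$. Multiplication by the corresponding plane wave increases the $L_1$ norm of a Fourier transform by at most this factor. ∎

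*Proposition 5:* For every $p$, the hypothesis of Proposition 1 holds with $\lambda_0=\max\{d+2s+2,10\}$.

*Proof:* Fix $\xi$ as in Lemmas 4 and 5. Put $\rho_V=\rho_0+\eta\zeta$ with $\eta=R^{-d/2-s-\varepsilon}$. Then $\|\rho_V-\rho_0\|_{C^s}\le CLR^{-\varepsilon}\to0$.

Suppose that $f_1,\dots,f_m\in VB$ are orthonormal in $L_2(\rho_V)$. For large $V$ they form a stable system. Write $\beta_{ij}=\beta(f_i,f_j)$. Multiplying the equations $\langle f_i,f_j\rangle_{\rho_0}+\eta\beta_{ij}=\delta_{ij}$ by $\beta_{ij}$ and summing, we get

$$\eta\sum_{i,j}\beta_{ij}^2=\sum_i\beta_{ii}-\sum_{i,j}\beta_{ij}\langle f_i,f_j\rangle_{\rho_0}.\tag{13}$$

By Lemma 5, the left side is at least $c\eta m^2$. By (9), the first sum on the right is at most $CmVL^4$.

To estimate the last sum, apply (9) to the real and imaginary parts of $\sum y_if_i$. This gives

$$\Big|\sum_{i,j}\beta_{ij}y_i\bar y_j\Big|\le CVL^4|y|\sum_i|y_i|\qquad\text{for }y\in\mathbb C^m.\tag{14}$$

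Let $u_i$ correspond to $f_i$ in Lemma 6, with $\delta=(mNV)^{-10}$. Then $\ln(1/\delta)\le CL$. Replacing $\langle f_i,f_j\rangle_{\rho_0}$ by $\int u_iu_j$ changes the last sum in (13) by at most $Cm^2V^3L^4\sqrt\delta=o(1)$.

The $u_i$ satisfy $\|\sum y_iu_i\|_2\le C|y|$ and are supported in a fixed compact set. By Bessel's inequality, the vector $(\hat u_i(\omega))_i$ therefore has norm at most $C$ for each $\omega$. Plancherel's theorem and (14) give

$$\Big|\sum_{i,j}\beta_{ij}\int u_iu_j\Big|\le CVL^4\sum_i\|\hat u_i\|_1\le CmV^2L^{d+5}.$$

Thus (13) implies $m\le CL^{d+5}V^2R^{d/2+s+\varepsilon}$. Since $m\ge V^\lambda$ and $\lambda>d+2s+2$, this is false when $\varepsilon$ is small and $V$ is large. Hence $m_{\rho_V}(V)<V^\lambda$. ∎

## V. COMPARISON OF ORTHOGONALITY EXPONENTS AND WIDTHS

Combining Theorem 1 with Propositions 1 and 3–5, we obtain the main result.

*Theorem 2:* Let $d\ge2$ and $s\ge0$ be integers.

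i) A generic $\rho\in\mathcal D^{s,1}$ satisfies
$$\lambda(\rho)=\min\{2s+2,\,2d\},$$
and this is the least value of $\lambda(\rho)$ on $\mathcal D^{s,1}$.

ii) For $1<p\le2$, a generic $\rho\in\mathcal D^{s,p}$ satisfies
$$\min\{D,2d\}\le\lambda(\rho)\le\min\{D+2/p',\,2d\},\qquad D=2s+2+(2d-4)/p'.$$

iii) For $2<p\le\infty$, a generic $\rho\in\mathcal D^{s,p}$ satisfies
$$\min\{d+2s,2d\}\le\lambda(\rho)\le\min\big\{\max\{d+2s+2,10\},\,2d\big\}.$$

In every case, $d_n(H_d)$ has the order $n^{-1/(2d)}$ in $L_2(\rho)$.

Theorems 1 and 2 determine when the orthogonal sets required in [2, Corollary 3] are available.

*Corollary 1:* i) For the uniform density, some multiple of $B$ contains an orthogonal set not quickly vanishing with respect to $2d$. No larger integer has this property.

ii) For every square-integrable density, some multiple of $B$ contains an orthogonal set not quickly vanishing with respect to $d$. The same holds for all densities in $\mathcal D^{s,1}$ if and only if $s\ge d/2-1$.

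iii) The equality $\lambda(\rho)=2d$ holds for all $\rho\in\mathcal D^{s,1}$ if and only if $s\ge d-1$.

Choosing a different finite orthonormal set for each $n$ does not avoid the loss.

*Corollary 2:* For a generic probability density in $L_1(Q)$, no multiple of $B$ contains an orthogonal set not quickly vanishing with respect to $3$. Moreover, for every $\alpha<1/2$ there are infinitely many $n$ for which all the lower bounds (1) are at most $n^{-\alpha}$.

*Proof:* The first claim follows from Theorem 2 i) with $s=0$. For the second, choose $\lambda>2$ with $\alpha\lambda<1$. By Propositions 1 and 4, there are arbitrarily large $V_0$ with $m_\rho(V_0)<V_0^\lambda$. For $n=\lceil V_0^\lambda\rceil$, the condition $n<m_\rho(V)$ forces $V>V_0$. The right side of (1) is then less than $1/V_0$, which is at most $n^{-\alpha}$ for large $V_0$. ∎

## VI. DISCUSSION

The order of the worst case error in linear approximation of Heaviside perceptrons is the same for all input densities, while the orthogonal sets used to explain it depend on the density. In the worst case, each additional integrable derivative raises their exponent by exactly two, from $2$ up to $2d$.

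The upper bounds concern sets that are orthogonal, or almost orthogonal, in the space where errors are measured. Widths can still be estimated by passing to a smaller weight, as in [4], or by averaging, as in Proposition 3. The generic upper bounds on $m_\rho(V)$ are proved along a sequence of values of $V$, which suffices to exclude infinite orthogonal sequences. We have not tracked the dependence of the constants on $d$.

For $p>1$ and $D<2d$, we have not found the exact generic exponent. The gap is at most $1$ for $p\le2$. For $p>2$ it is at most $2$ when $d+2s\ge8$, and Theorem 2 iii) gives no upper bound below $2d$ when $d\le5$. We conjecture that the lower bound $\min\{D,2d\}$ is the generic value in all cases.
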